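# Low Rank Matrix Approximation with Correlated and Singular Block Weights: a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Summary**

A matrix with $k\times l$ blocks of equal size is approximated by a matrix of lower rank. The least squares weights come from a fixed positive semidefinite matrix $W$ of order $kl$, with algebraic entries, which may be singular and may couple different blocks. The data, the block size and the rank are the input. We classify all such $W$. If $W$ consists of row weights and column weights followed by averaging over a group, singular value decompositions solve the problem. For every other $W$ it is NP-hard to approximate the minimum within some constant factor. For restricted approximation, with a fixed and possibly singular error covariance, the same alternative holds, and the explicit case consists of the Kronecker products.

**Keywords**

matrix approximation, singular weights, Kronecker rank, three-mode analysis, computational complexity

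## 1: Introduction

Let $X$ be a real data matrix. If its distance to $Y$ is measured by $\|A(X-Y)B'\|$, then the best $Y$ of rank at most $\rho$ comes from a singular value decomposition. This goes back to Eckart and Young (1936) and Mirsky (1960). De Leeuw (1984) proved it for singular $A$ and $B$ and all orthogonally invariant norms. Prompted by the likelihood problems of Keller and Wansbeek (1983), he also posed a restricted problem, in which part of $X$ must be reproduced exactly. Its solution is in Golub, Hoffman and Stewart (1987), Demmel (1987) and Zha (1991). In all this work the weights are products of row weights and column weights. We ask how much further exact methods can go.

More general weights are usually handled by iteration, as in Gabriel and Zamir (1979) and Manton, Mahony and Hua (2003). For elementwise weights of low rank, Razenshteyn, Song and Woodruff (2016) give approximation schemes whose time is exponential in $\rho$, and Woodruff and Yasuda (2024) give fast methods that relax the rank. Peeters (1996) and Gillis and Glineur (2011) prove NP-hardness for missing data and for elementwise weights. Their weights encode a graph, so these results do not decide whether a given error structure is tractable. Hardness results for related problems with orthogonality constraints are in Shu (2026) and Tang, Khoo, Lai and Lim (2026).

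Some definitions are needed. Fix a nonzero positive semidefinite $W$ of order $kl$. For a matrix $Z$ with $k\times l$ blocks $Z_{ij}$, each $n\times m$, put

$$\|Z\|_W^2=\sum w_{ij,i'j'}\operatorname{tr}Z_{ij}'Z_{i'j'},\qquad \sigma_W(X,\rho)=\inf_{\operatorname{rank}(Y)\le\rho}\|X-Y\|_W^2. \tag{1}$$

This is the loss for $nm$ independent normal $k\times l$ errors with precision $W$. In statements about computation $W$ has real algebraic entries, and $n$, $m$, $\rho$ and a rational $X$ are the input.

A *stack* $M=(M_1,\dots,M_d)$ is a list of matrices of one size, called its slices. The stack $aMb$ has slices $aM_sb$. Products of two stacks are summed over the slices, so that

$$MhM'=\sum_s M_shM_s',\qquad M'aM=\sum_s M_s'aM_s.$$

For matrices and stacks $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. Projectors are always orthogonal.

Write $W=\sum_s\operatorname{vec}(M_s)\operatorname{vec}(M_s)'$, with linearly independent $k\times l$ matrices $M_s$. Let $a$ range over the $k\times k$ matrices, and $b,h$ over the $l\times l$ matrices, and define

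$$\kappa=\dim\{MhM'\},\qquad \alpha=\dim\big(\{aM\}\cap\{Mb\}\big). \tag{2}$$

Both numbers depend only on $W$. The first is its Kronecker rank, the least number of Kronecker products with sum $W$ (Van Loan and Pitsianis, 1993).

We shall see that always $\alpha\le\kappa$. Section 2 solves (1) explicitly if $\alpha=\kappa$. Section 3 shows that if $\alpha<\kappa$, then (1) is NP-hard to approximate within a constant factor depending on $W$. Section 4 classifies the restricted problem.

Several tools are borrowed. The algebra of a stack is the endomorphism algebra familiar from quiver representations. Truncation of singular values under symmetry is a known device, see for instance Kohn, Sattelberger and Shahverdi (2023). The reduction uses the quantum expanders of Gross and Eisert (2008).

## 2: Weights with an explicit solution

We begin by moving the weights from the loss into the model. Replace $X$ by the stack with slices $\sum_{ij}(M_s)_{ij}X_{ij}$. By linear independence, every stack of $d$ matrices of size $n\times m$ arises in this way. The condition $\operatorname{rank}(Y)\le\rho$ means $Y_{ij}=U_iV_j'$, with factors of $\rho$ columns. Hence $\sigma_W$ is the squared distance from the stack of $X$ to

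$$\mathcal Y_\rho=\{U(M\otimes I_\rho)V'\}, \tag{3}$$

with $U$ and $V$ arbitrary. This is the Tucker2 model (see Kroonenberg and De Leeuw, 1980) with a prescribed core.

The set $\mathcal Y_\rho$ is closed under multiplication by matrices on either side. None of $\mathcal Y_\rho$, $\kappa$, $\alpha$ changes if $M$ is replaced by $A'MB$, with $A$ and $B$ of full row rank. We may therefore take $M$ *normalized*, meaning that $MM'=I$ and $M'M$ is nonsingular. Define the algebra

$$\mathcal A=\{a: aM=Mb\text{ for some }b\}.$$

Its dimension is $\alpha$. If $aM=Mb$ then $a=MbM'$. Thus

$$\mathcal A\subseteq\{MhM'\}, \tag{4}$$

and $\alpha\le\kappa$. We also put

$$N=M(M'M)^{-1/2},\qquad b(a)=N'aN,\qquad D(a)=aN-Nb(a). \tag{5}$$

Then $N'N=I$, and $\mathcal A$ is the kernel of $D$. Let $\mathcal B$ consist of those $a\in\mathcal A$ for which also $a'\in\mathcal A$. For $x\in\mathcal B$ we have $xN_s=N_sb(x)$ and $N_s'x=b(x)N_s'$. So for $x,y\in\mathcal B$ and any $a$,

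$$b(xay)=b(x)b(a)b(y),\qquad D(xay)=xD(a)b(y). \tag{6}$$

In particular $b$ preserves products and transposes on $\mathcal B$.

Call a matrix algebra *symmetric* if it contains $I$ and is closed under transposition. Such an algebra contains the spectral projectors of its symmetric elements, is spanned by its orthogonal elements, and equals its double commutant.

Now let $\mathcal G$ be any compact group of pairs $(g,\tilde g)$ of orthogonal matrices. The Haar average

$$\Pi(T)=\int gT\tilde g'$$

is the projection on the *invariant* matrices, those with $gT=T\tilde g$ throughout $\mathcal G$. Let the stack $Z$ be an orthonormal basis of the invariant matrices. If an orthogonal $o$ commutes with all $g$, then $oZ$ is another such basis, and so $o$ commutes with $ZhZ'$. The double commutant theorem gives

$$ZhZ'\in\operatorname{span}\{g\}\quad\text{for all }h. \tag{7}$$

We claim that $\alpha=\kappa$ if and only if, on $k\times l$ matrices,

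$$\|T\|_W=\|\Pi(ATB')\| \tag{8}$$

for some such group and some $A$ and $B$ of full row rank.

If (8) holds, we can compute $\alpha$ and $\kappa$ from $Z$. For $a=ZhZ'$, (7) shows that $aZ$ has the form $Zb$. Moreover $aZ=0$ implies $aa'=0$. Thus $\kappa\le\alpha$.

Conversely, let $\alpha=\kappa$. Then (4) is an equality, and so $\mathcal A=\mathcal B$. Take the group of all $(g,b(g))$ with $g\in\mathcal A$ orthogonal. The slices of $N$ are invariant, so $Z'Z$ is nonsingular. It commutes with $b(\mathcal A)$. For $\bar Z=Z(Z'Z)^{-1/2}$ and $a\in\mathcal A$ it follows that

$$\operatorname{tr}a\bar Zh\bar Z'=\operatorname{tr}b(a)h=\operatorname{tr}aNhN'.$$

Both $\bar Zh\bar Z'$ and $NhN'$ lie in $\mathcal A$, so they are equal for every $h$. This says that $\bar Z$ and $N$ define the same weight matrix. Undoing the normalizations gives (8).

It remains to solve (1) for the weights (8). On block matrices we use $A\otimes I_n$, $B\otimes I_m$, $g\otimes I_n$ and $\tilde g\otimes I_m$, without changing notation. As $Y$ runs through the matrices of rank at most $\rho$, so does $AYB'$.

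An invariant matrix is an orthogonal direct sum of components, one for each real irreducible representation $j$ of $\mathcal G$. Let $r_j$ be the dimension of the span of the matrices of representation $j$. By Wedderburn's theorem, $r_j$ is a multiple of the degree of $j$, and an invariant subspace is generated by one vector if and only if its $j$-th component has dimension at most $r_j$ for all $j$. So the average of a matrix of rank at most $\rho$ has components of ranks at most $\rho r_j$.

Every invariant matrix obeying these bounds is such an average. Splitting its range into irreducible subspaces writes it as a sum of $\rho$ invariant matrices $T$, each with a range generated by one vector $u$. The matrix $S=\int guu'g'$ has this same range and commutes with all $g$. Hence $uu'S^+T$, of rank at most one, has average $SS^+T=T$.

We can therefore truncate the $j$-th component of $\Pi(AXB')$ after $\rho r_j$ singular values. Singular subspaces are invariant, so ties can be broken in a way that keeps the result invariant. We have obtained the following.

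**Theorem 1:** We have $\alpha=\kappa$ if and only if $W$ has the form (8). In that case the infimum (1) is attained, and

$$\sigma_W(X,\rho)=\sum_j\sum_{i>\rho r_j}\omega_{ji}^2, \tag{9}$$

where $\omega_{j1}\ge\omega_{j2}\ge\cdots$ are the singular values of the $j$-th component of $\Pi(AXB')$. The same solution minimizes every orthogonally invariant norm of $\Pi(A(X-Y)B')$.

Proof: The truncation is feasible by the construction above. By Weyl's inequalities, the $j$-th component of any feasible residual has $i$-th singular value at least $\omega_{j,i+\rho r_j}$. The truncation attains all these bounds. □

For fixed algebraic $W$ the constants in this construction are algebraic. Thus (9) can be computed to $t$ digits in time polynomial in $t$ and the input size. The trivial group gives Theorem 1 of De Leeuw (1984).

## 3: Main hardness result

Throughout this section $W$ is algebraic and $\alpha<\kappa$. We write matrices on $\mathbb R^k\otimes\mathbb R^n$ as $n\times n$ arrays of $k\times k$ entries. The arrays with entries in $\mathcal A$ or $\mathcal B$ form the algebras $\mathcal A_n$ and $\mathcal B_n$ of the stack $M\otimes I_n$. The maps $b$ and $D$ act entrywise, and (6) remains true.

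For a matrix, $O(\cdot)$ refers to the spectral norm. Implied constants never depend on the size of the instance, or on the parameter being chosen in the current step. All matrices we construct are computable to any precision in polynomial time. We treat them as exact and round at the end.

The first step is to arrange that $\mathcal A\ne\mathcal B$. Suppose $\mathcal A$ is symmetric. By (4) there is a rational $h$ with $p=MhM'\notin\mathcal A$. For small rational $t$ put

$$\Gamma=\begin{pmatrix}I&tp\\ tp'&I\end{pmatrix},\qquad \hat M=\Gamma^{-1/2}(M\otimes I_2)\begin{pmatrix}I&th\\ th'&I\end{pmatrix}^{1/2}.$$

The stack $\hat M$ is normalized, with algebra $\Gamma^{-1/2}\mathcal A_2\Gamma^{1/2}$. This algebra is symmetric only if $\Gamma\mathcal A_2\Gamma^{-1}=\mathcal A_2$. If that held for all small rational $t$, differentiating $\Gamma\operatorname{diag}(I,0)\Gamma^{-1}$ at zero would give $p\in\mathcal A$. So some $\hat M$ has an algebra that is not symmetric. Its set $\mathcal Y_\rho$ is the set $\mathcal Y_{2\rho}$ of $M$. We may thus assume from now on that $\mathcal A\neq\mathcal B$.

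We use two published results.

a: There is a constant $0<\gamma_0\le1$ for which the following is NP-hard. Given a graph with $v$ vertices and degrees at most three, and a number $0\le u\le 3v/2$, distinguish *yes-instances*, in which some bipartition leaves at most $u$ edges uncut, from *no-instances*, in which every bipartition leaves at least $u+\gamma_0v$ edges uncut (Berman and Karpinski, 1999).

b: There is a constant $\mu<1$ such that for every odd $q$ there are explicit unitary $q\times q$ matrices $U_1,\dots,U_8$ with $\|\frac18\sum U_tTU_t^*\|\le\mu\|T\|$ for all complex $T$ of trace zero (Gross and Eisert, 2008).

The second step encodes the graph in two matrices of bounded spectral norm. Let $e$ be a unit vector in any Euclidean space. Call a square array $\Xi$, with entries in that space, *admissible* if $\|\Xi_{ij}\|=\|\Xi_{ji}\|$, each row has sum of squares one, and each diagonal entry is a multiple of $e$.

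**Lemma 1:** There is a constant $\theta>0$ with the following property. From the graph we can compute an integer $n$, a number $0\le c\le2n$, and symmetric $n\times n$ matrices $S,R=O(1)$ with $S\ge I$, such that:

(i) in a yes-instance some symmetric orthogonal $\xi$ commutes with $S$ and has $\|\xi R+R\xi\|^2\le c$;

(ii) in a no-instance all admissible $\Xi,\Upsilon$ with $\|\Xi S-S\Upsilon\|\le\theta\sqrt n$ have $\|\Xi R+R\Upsilon\|^2\ge c+\gamma_0n$.

Proof: Let $q$ be the least odd number with $q\ge v$, and identify $\mathbb C^q$ with $\mathbb R^{2q}$. Consider the ten orthogonal maps given by $U_1,\dots,U_8$, multiplication by $i$, and complex conjugation. The distance from a real matrix of order $2q$ to the real multiples of $I$ is at most a constant times the sum of the norms of its commutators with these maps. Indeed, multiplication by $i$ controls the distance to the complex linear maps, result (b) then controls the distance to the complex scalars, and conjugation controls the imaginary part.

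Let $O_1,\dots,O_{10}$ be the Kronecker products of $I_v$ with these maps. Let $O_{11}$ be block diagonal, with blocks $\Lambda_w=\operatorname{diag}(\exp(2\pi iwj/q))_{j=1}^q$ for $w=1,\dots,v$, and let $O_{12}=I$. As real matrices, distinct $\Lambda_w$ are at squared distance $4q$. So the commutator of $T_0\otimes I_{2q}$ with $O_{11}$ controls the off-diagonal part of $T_0\otimes I_{2q}$. Together with the previous bound, applied to each block, this gives

$$\min_{T_0\text{ diagonal}}\|T-T_0\otimes I_{2q}\|^2=O\Big(\sum_t\|TO_t-O_tT\|^2\Big). \tag{10}$$

By taking coordinates, (10) holds also for arrays with vector entries.

Put $n=28qv$ and $c=32qu$. Both $S$ and $R$ have $14\times14$ blocks of order $2qv$. Take $S=\operatorname{diag}(I,2I,\dots,14I)$. With $\Theta$ the adjacency matrix of the graph and $\lambda$ a large constant, take

$$R_{13,t}=\lambda I,\quad R_{14,t}=\lambda O_t\quad(t\le12),\qquad R_{13,14}=\Theta\otimes I_{2q}.$$

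Complete $R$ by symmetry, with zeros elsewhere.

A bipartition is a diagonal sign matrix $\xi_0$. Let $\xi$ be block diagonal, with $\xi_0\otimes I$ in blocks 13 and 14 and $-\xi_0\otimes I$ in the others. Only the blocks $(13,14)$ and $(14,13)$ of $\xi R+R\xi$ can be nonzero. Their sum of squares is $32q$ times the number of uncut edges. This proves (i).

For (ii) put $\theta=\lambda^{-2}$, and suppose $\Xi,\Upsilon$ violate the assertion. Let $x,y$ be the norms of their blocks $(i,j)$, with $i\ne j$. These are also the norms of their blocks $(j,i)$. Thus $|jx-iy|$ and $|ix-jy|$ are at most $\theta\sqrt n$, and $x,y=O(\theta\sqrt n)$. Corresponding diagonal blocks differ by at most $\theta\sqrt n$. So both arrays are within $O(\theta\sqrt n)$ of the block diagonal part $\Xi^0=\operatorname{diag}(\Xi_1,\dots,\Xi_{14})$ of $\Xi$, and

$$\|\Xi^0R+R\Xi^0\|\le(c+\gamma_0n)^{1/2}+O(\sqrt n/\lambda). \tag{11}$$

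Write $\approx$ for equality up to Euclidean distance $O(\sqrt n/\lambda)$. From (11), $\Xi_{13}\approx-\Xi_t$ and $\Xi_{14}O_t\approx-O_t\Xi_t$ for $t\le12$. Hence $\Xi_{14}\approx\Xi_{13}$ and $\Xi_{13}O_t\approx O_t\Xi_{13}$. By (10), $\Xi_{13}\approx T_0\otimes I$ with $T_0$ diagonal.

Let $x_ie$ be the diagonal entries of $\Xi_{13}$. The other entries in these rows of $\Xi$ have sum of squares $O(n/\lambda^2)$. Therefore $\sum(1-|x_i|)^2\le\sum(1-x_i^2)=O(n/\lambda^2)$. Rounding each diagonal entry of $T_0$ to the nearer of $\pm e$ now gives a bipartition $\xi_0$ with $\Xi_{13}\approx\Xi_{14}\approx(\xi_0\otimes I)e$. In a no-instance (11) then implies

$$c+\tfrac87\gamma_0n=32q(u+\gamma_0v)\le c+\gamma_0n+O(n/\lambda),$$

which is false for large $\lambda$. □

The third step transfers this problem to the projectors in $\mathcal B_{2n}$. Here the assumption $\mathcal A\ne\mathcal B$ is used.

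**Lemma 2:** There is a constant $\gamma_1>0$ with the following property. From the graph we can compute $z\in\mathcal A_{2n}$ and a symmetric $C$, both $O(1)$, and a number $c_1=O(n)$, such that the function

$$\psi(P)=\|(I-P)D(z')b(P)\|^2+\operatorname{tr}CP$$

satisfies:

(i) in a yes-instance $\psi(I_k\otimes p)\ge c_1$ for some projector $p$ of order $2n$ and rank $n$;

(ii) in a no-instance $\psi(P)\le c_1-\gamma_1n$ for every projector $P\in\mathcal B_{2n}$.

Proof: Take $a\in\mathcal A\setminus\mathcal B$, so that $D(a')\ne0$. The identity is a sum of minimal projectors of $\mathcal B$. Thus $f_1D(a')b(f_2)\ne0$ for two of them, possibly equal. Replace $a$ by a multiple of $f_2af_1$. By (6) we may assume that the stack $e=D(a')$ has norm one and satisfies $f_1e=e=eb(f_2)$.

Put $E=e\otimes S$ and $F=e\otimes R$. For a small constant $\delta>0$ and symmetric $x,y\in\mathcal B_n$, define

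$$\phi(x,y)=\langle xE,E\rangle+\langle E,Eb(y)\rangle-2\langle xE,Eb(y)\rangle-2\delta\langle xE-Eb(y),F\rangle+\delta^2\|F\|^2.$$

This function is affine in each argument. For projectors it is

$$\phi(x,y)=\|xE-Eb(y)-\delta F\|^2. \tag{12}$$

Consider a yes-instance, with $\xi$ from Lemma 1. Put $p_0=(I+\xi)/2$ and $R_1=(R-\xi R\xi)/2$. The matrix $K=\int_0^\infty\exp(-tS)R_1\exp(-tS)\,dt$ is symmetric and $O(1)$. It anticommutes with $\xi$ and solves $KS+SK=R_1$. The matrix $K\xi$ is skew, and $K\xi p_0-p_0K\xi=K$. Rotating $p_0$ by $\exp(\pm\delta K\xi)$ thus gives two projectors of equal rank,

$$x_0=p_0+\delta K+O(\delta^2),\qquad y_0=p_0-\delta K+O(\delta^2).$$

Now $x_0S-Sy_0-\delta R=\delta(R_1-R)+O(\delta^2)$, and $\|R_1-R\|=\frac12\|\xi R+R\xi\|$. For small $\delta$,

$$\phi(I\otimes x_0,I\otimes y_0)\le\tfrac14\delta^2(c+\tfrac12\gamma_0n). \tag{13}$$

In a no-instance we claim that, for small $\delta$,

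$$\phi(x,y)\ge\tfrac14\delta^2(c+\gamma_0n)\quad\text{whenever }0\le x,y\le I. \tag{14}$$

Compressing $x$ by $f_1\otimes I$ and $y$ by $f_2\otimes I$ does not change $\phi$. The compressions are convex combinations of spectral projectors. So we may assume that $x$ and $y$ are projectors, with entries in $f_1\mathcal Bf_1$ and $f_2\mathcal Bf_2$ respectively. Define

$$\Xi_{ij}=(2x-f_1\otimes I)_{ij}\,e,\qquad \Upsilon_{ij}=e\,b\big((2y-f_2\otimes I)_{ij}\big).$$

By minimality, the symmetric elements of $f_1\mathcal Bf_1$ are the multiples of $f_1$. So the diagonal entries of $\Xi$ are multiples of $e$. For any $w$ in this algebra, $w'w$ and $ww'$ are multiples of $f_1$ with equal traces, and hence $\|we\|=\|w'e\|$. Finally $(2x-f_1\otimes I)^2=f_1\otimes I$, which gives the unit row sums. Thus $\Xi$ is admissible, and in the same way so is $\Upsilon$.

The stack $\Delta=xE-Eb(y)$ is the array $\frac12(\Xi S-S\Upsilon)$. It satisfies $x\Delta b(y)=0$ and $(I-x)\Delta(I-b(y))=0$. By (12),

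$$\phi\ge\delta^2\|xFb(y)\|^2+\delta^2\|(I-x)F(I-b(y))\|^2=\delta^2\|xF+Fb(y)-F\|^2=\tfrac14\delta^2\|\Xi R+R\Upsilon\|^2.$$

If (14) failed, (12) would also give $\|\Delta\|=O(\delta\sqrt n)$. For small $\delta$ this contradicts Lemma 1(ii).

Now fix $\delta$, and define $z$ by $z'=a'\otimes\begin{pmatrix}0&S\\0&0\end{pmatrix}$. If a projector $P\in\mathcal B_{2n}$ has diagonal halves $P_{11},P_{22}\in\mathcal B_n$, then

$$\|(I-P)D(z')b(P)\|^2=\langle(I-P_{11})E,Eb(P_{22})\rangle.$$

We can therefore choose $C=O(1)$ so that $\psi(P)$ and $-\frac12\phi(I-P_{11},P_{22})$ differ by a constant, which is $O(n)$. The lemma follows from (13) and (14), with $p=\operatorname{diag}(I-x_0,y_0)$ and $\gamma_1=\delta^2\gamma_0/16$. □

The last step constructs the data. From here on $M$ and $N$ stand for $M\otimes I_{2n}$ and $N\otimes I_{2n}$, while $\mathcal Y_\rho$ keeps its meaning. Put $\hat E=D(z')$ and $\rho=n$. Let $\varepsilon>0$ be a small constant, and let $\tau=\varepsilon^4$. On symmetric matrices define the linear function

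$$L(P)=\operatorname{tr}b(P)+2\varepsilon\langle D(P),\hat E\rangle+\varepsilon^2\operatorname{tr}CP. \tag{15}$$

Then $L(P)=\operatorname{tr}HP$ for a symmetric $H=O(1)$. Our data stack is

$$X=(I+\tau H)^{1/2}M.$$

The columns of all slices of a stack $Y\in\mathcal Y_\rho$ lie in one subspace of dimension $k\rho$. Their rows lie in one subspace of dimension $l\rho$. Let $P$ project on the first subspace. Because $XX'=I+\tau H$,

$$\|X-Y\|^2=\|X\|^2-k\rho-\tau G(Y),\qquad G(Y)=L(P)-\tau^{-1}\|PX-Y\|^2. \tag{16}$$

We must estimate the largest value of $G$. For any projector $P$, the matrix $T=b(P)=(PN)'(PN)$ has eigenvalues $1\ge t_1\ge t_2\ge\cdots\ge0$. Put

$$\beta=\sum_{i\le l\rho}(1-t_i),\qquad\eta^2=\sum_{i>l\rho}t_i.$$

From (5),

$$\operatorname{tr}T=l\rho-\beta+\eta^2,\qquad\|D(P)\|^2=\sum_it_i(1-t_i)\le\beta+\eta^2. \tag{17}$$

*Yes-instances.* Take $P_0=I\otimes p$ from Lemma 2, and put $z_0=P_0z(I-P_0)\in\mathcal A_{2n}$. Let $P$ project on the row space of $P_0(I+\varepsilon z_0)$. It has rank $k\rho$, and

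$$P=P_0+\varepsilon(z_0+z_0')+O(\varepsilon^2).$$

By (6), $D(P)=\varepsilon E_0+O(\varepsilon^2)$, where $E_0=(I-P_0)\hat Eb(P_0)$.

We have $P_0N\in\mathcal Y_\rho$ and $P_0(I+\varepsilon z_0)N=P_0N(I+\varepsilon b(z_0))$. Thus $PN\in\mathcal Y_\rho$, and $\eta=0$. Also $T=b(P_0)+O(\varepsilon)$, so $t_i\ge1-O(\varepsilon)$ for $i\le l\rho$. Now (17) gives $\beta=\varepsilon^2\|E_0\|^2+O(\varepsilon^3n)$. Since $\langle E_0,\hat E\rangle=\|E_0\|^2$, we find

$$L(P)=l\rho+\varepsilon^2\psi(P_0)+O(\varepsilon^3n).$$

Let $P_1=P+O(\tau)$ project on the row space of $P(I+\tau H)^{-1/2}$. Then $Y=P_1X$ is a left multiple of $PM$, and so belongs to $\mathcal Y_\rho$. For small $\varepsilon$,

$$G(Y)=L(P_1)\ge l\rho+\varepsilon^2(c_1-\tfrac14\gamma_1n). \tag{18}$$

*No-instances.* We show that, for small $\varepsilon$, every $Y\in\mathcal Y_\rho$ has

$$G(Y)<l\rho+\varepsilon^2(c_1-\tfrac12\gamma_1n). \tag{19}$$

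Suppose not, and take $P$ as in (16). Since $L(P)=O(n)$, we have $\|PX-Y\|^2=O(\tau n)$. Also $X=M+O(\tau)$. So $PN$ is within $O(\sqrt{\tau n})$ of a stack whose rows span at most $l\rho$ dimensions. The Eckart–Young theorem gives $\eta=O(\varepsilon^2\sqrt n)$.

From $G(Y)\le L(P)$, (15) and (17) we next obtain

$$\beta\le\eta^2+2\varepsilon\|\hat E\|(\beta+\eta^2)^{1/2}+O(\varepsilon^2n),$$

and therefore $\beta=O(\varepsilon^2n)$.

Let $Q$ project on the first $l\rho$ eigenvectors of $T$. Then

$$D(P)=-(I-P)NQ+PN(I-Q)+N(Q-T).$$

The first term has norm $\sqrt\beta$ and the second has norm $\eta$. The matrix $Q-T$ has trace norm $\beta+\eta^2$. Since the slices of $\hat E$ are $O(1)$,

$$\langle D(P),\hat E\rangle\le\sqrt\beta\,\|(I-P)\hat EQ\|+O(\varepsilon^2n).$$

Substitute in (15) and complete the square in $\sqrt\beta$. This gives

$$L(P)\le l\rho+\varepsilon^2\big\{\|(I-P)\hat EQ\|^2+\operatorname{tr}CP\big\}+O(\varepsilon^3n). \tag{20}$$

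On $k\times k$ matrices, the fixed linear map $a\mapsto(D(a),D(a'))$ has kernel $\mathcal B$, and so it controls the distance to $\mathcal B$. Apply this to each entry of the symmetric array $P$. By (17), the distance from $P$ to $\mathcal B_{2n}$ is $O(\varepsilon\sqrt n)$.

The nearest element of $\mathcal B_{2n}$ is symmetric. Rounding its eigenvalues to zero or one gives a nearest projector to it, say $P_0$, which also lies in $\mathcal B_{2n}$. Thus $\|P-P_0\|=O(\varepsilon\sqrt n)$. Since $\|Q-T\|^2\le\beta+\eta^2$, also $\|Q-b(P_0)\|=O(\varepsilon\sqrt n)$. The expression in braces in (20) is therefore $\psi(P_0)+O(\varepsilon n)$. By Lemma 2(ii),

$$G(Y)\le l\rho+\varepsilon^2(c_1-\gamma_1n)+O(\varepsilon^3n).$$

For small $\varepsilon$ this is a contradiction, and (19) is proved. We can now state the main result.

**Theorem 2:** Let $W$ be a fixed positive semidefinite matrix with algebraic entries and $\alpha<\kappa$. There is a constant $\gamma>0$, depending on $W$, such that it is NP-hard to approximate $\sigma_W(X,\rho)$ within the factor $1+\gamma$. Here $X$, the block size and $\rho$ are the input.

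Proof: Fix $\varepsilon$ so that (18) and (19) hold. By (16) we can compute numbers $s_0<s_1=O(n)$, with $s_1-s_0=\frac14\tau\varepsilon^2\gamma_1n$, such that $\sigma_W\le s_0$ in a yes-instance and $\sigma_W\ge s_1$ in a no-instance. Convert the data stack to a block matrix as in section 2. Because $\sqrt{\sigma_W}$ is Lipschitz in the data, we can round to rational entries and keep half the gap. □

Unless P = NP, the condition $\alpha=\kappa$ is thus necessary and sufficient for a polynomial time approximation scheme. It can be checked by computing two ranks. We give four examples.

a: *Nonsingular weights.* The $M_s$ span all $k\times l$ matrices, so $\alpha=1$. Every nonsingular $W$ that is not a Kronecker product is hard, however close it is to the identity.

b: *Elementwise weights* $w_{ij}\ge0$. Here $\kappa$ is the rank of the table $(w_{ij})$, and $\alpha$ is the number of connected components of its support. The two agree exactly when the table is, up to permutations and zero rows and columns, a direct sum of positive tables of rank one. A condition of the same form occurs in the counting dichotomy of Bulatov and Grohe (2005).

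c: *Known loadings in the third mode.* Minimize $\sum_s\|X_s-\sum_jc_{sj}Y_j\|^2$ over matrices $Y_j$ of rank at most $\rho$, for fixed nonzero vectors $c_j$. Here the $M_s$ are diagonal. The number $\kappa$ counts the ordered pairs of vectors that are not orthogonal, and $\alpha$ counts those that are parallel. So the problem is hard as soon as two of the $c_j$ are neither parallel nor orthogonal.

d: *Complex weights.* The loss $\|Z_{11}+Z_{22}\|^2+w\|Z_{12}-Z_{21}\|^2$, with $w>0$, has $\alpha=2$. For $w=1$ it has $\kappa=2$, and Theorem 1 amounts to a complex singular value decomposition. For every other algebraic $w>0$ it has $\kappa=4$, and is hard.

## 4: Restricted approximation

A singular weight matrix leaves some directions of the residual free. A singular error covariance forbids some directions. Let $\Omega=\sum_s\operatorname{vec}(M_s)\operatorname{vec}(M_s)'$ now be the covariance of a $k\times l$ error. For a stack $\Delta$ put $Z(\Delta)=\sum_sM_s\otimes\Delta_s$. Multinormal maximum likelihood leads to

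$$\sigma^\Omega(X,\rho)=\min\{\|\Delta\|^2:\operatorname{rank}(X-Z(\Delta))\le\rho\}, \tag{21}$$

with value $\infty$ if no $\Delta$ is feasible. For nonsingular $\Omega$ this is $\sigma_W$ with $W=\Omega^{-1}$.

**Theorem 3:** Let $\Omega$ be a fixed positive semidefinite matrix with algebraic entries. If $\Omega$ is the Kronecker product of a row covariance and a column covariance, then (21) is solved by linear algebra and one singular value decomposition. Otherwise there is a $\gamma>0$ such that it is NP-hard to approximate (21) within the factor $1+\gamma$, even on feasible instances.

Proof: The first part is due to Demmel (1987) and Zha (1991), and we only recall the formula. After nonsingular transformations of rows and columns, we have a $2\times2$ partition in which only $X_{11}$ may change, with Euclidean loss. Put

$$C=X_{12}(I-X_{22}^+X_{22}),\qquad D=(I-X_{22}X_{22}^+)X_{21},$$

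$$S=(I-CC^+)(X_{11}-X_{12}X_{22}^+X_{21})(I-D^+D).$$

By Marsaglia and Styan (1974), $\operatorname{rank}X=r_0+\operatorname{rank}S$, where $r_0=\operatorname{rank}X_{22}+\operatorname{rank}C+\operatorname{rank}D$. So the problem is feasible if and only if $\rho\ge r_0$, and it is then solved by truncating $S$ to rank $\rho-r_0$.

Now suppose $\Omega$ has Kronecker rank at least two. Let $F_1=I,F_2,\dots,F_p$ list the identity and the matrix units of order $k$. Let $G_1=I,G_2,\dots,G_p$ do the same for order $l$. The shorter list is filled up with zero matrices.

The matrices $F_uM_sG_w'$ define a covariance $\tilde\Omega\ge(\operatorname{tr}\Omega)I$. It is obtained from $\Omega$ by applying the invertible linear map $a\mapsto a+(\operatorname{tr}a)I$ to both Kronecker factors, and so it has the same Kronecker rank. Thus $W=\tilde\Omega^{-1}$ is nonsingular and not a Kronecker product, and Theorem 2 applies to it.

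Take an instance $(\tilde X,\rho)$ from the proof of that theorem. Adding zero rows and columns to all blocks does not change $\sigma_W$, so we may assume that the blocks are $n\times m$ with $kn=lm$. Let $e_1,\dots,e_p$ be the unit vectors of $\mathbb R^p$, and put

$$F=\sum_uF_u\otimes e_u'\otimes I_n,\qquad G=\sum_uG_u\otimes e_u'\otimes I_m.$$

Let $F_0$ and $G_0$ select the coordinates with $u\ge2$. Both have $r=(p-1)kn$ rows. Because $F_1$ and $G_1$ are identities, the equation

$$\begin{pmatrix}F_0\\F\end{pmatrix}X\begin{pmatrix}G_0\\G\end{pmatrix}'=\begin{pmatrix}tI_r&0\\0&\tilde X\end{pmatrix}$$

defines, for each integer $t$, a rational matrix $X$ with blocks of size $pn\times pm$. By the definition of $\tilde\Omega$, the linear map $\mathcal T\Delta=FZ(\Delta)G'$ is onto, and the least norm of a preimage of a matrix $E$ is $\|\mathcal T^+E\|=\|E\|_W$.

Let $0<\zeta\le1$, and consider the ball $\|\Delta\|\le\|\tilde X\|_W+1$. Write $Z=Z(\Delta)$. For $t$ polynomially large in the size of the instance and $1/\zeta$, the function

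$$\mathcal Q(\Delta)=FZG_0'(tI-F_0ZG_0')^{-1}F_0ZG'$$

is continuous on this ball, with $\|\mathcal Q(\Delta)\|_W\le\zeta$. Taking a Schur complement gives

$$\operatorname{rank}(X-Z(\Delta))=r+\operatorname{rank}\big(\tilde X-\mathcal T\Delta-\mathcal Q(\Delta)\big). \tag{22}$$

Let $\tilde Y$ be optimal for $(\tilde X,\rho)$. It exists because $W$ is nonsingular. Put $\Delta_0=\mathcal T^+(\tilde X-\tilde Y)$. The map $\Delta\mapsto\Delta_0-\mathcal T^+\mathcal Q(\Delta)$ sends the ball of radius $\zeta$ around $\Delta_0$ into itself. By Brouwer's theorem it has a fixed point, and by (22) this point is feasible for rank $\rho+r$. In particular the minimum in (21) is attained in the larger ball.

Conversely, (22) shows that any feasible $\Delta$ in the larger ball has $\sigma_W(\tilde X,\rho)^{1/2}\le\|\Delta\|+\zeta$. Hence

$$\big|\sigma^\Omega(X,\rho+r)^{1/2}-\sigma_W(\tilde X,\rho)^{1/2}\big|\le\zeta.$$

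A small constant $\zeta$ preserves a constant fraction of the gap in Theorem 2. □

In the Kronecker case it is $S$ that must be truncated. Theorem 2 of De Leeuw (1984) truncates the free block itself, which fails in general. If $X$ has rows $(2,1)$ and $(1,1)$, only the first entry is free, and $\rho=1$, then that entry must become 1.

Our constants $\gamma$ are very small, and we have not tried to find the best ones. The hardness results concern least squares loss, with a rank that grows with the data. We have also not classified the problems that have free directions and forbidden directions at the same time. These include minimal rank completion of block matrices, and seem to require other methods.
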